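# Universal K-Convex Functions for Compact Groups

Claude

*Autonomous unpublished manuscript*

Every unitarily invariant convex function of a Hermitian matrix is the composition of a convex function with the $K$-convex eigenvalue function. This paper determines all compact orthogonal groups $G$ for which a single invariant $K$-convex function plays this role. The function is required to be everywhere defined and to take values in a finite-dimensional space, and the outer functions and sets are required to satisfy Pennanen's monotonicity condition. All invariant closed proper convex functions can be obtained in this way exactly when $G$ has a normal decomposition. For invariant closed convex sets there are exactly two more families: the groups with the orbits of the real, complex or quaternionic unit scalars, and the groups for which the orbit space of the unit sphere is a Coxeter chamber of curvature 4. The two properties are equivalent to the kernel $\max_{A\in G}\langle Ax,y\rangle$ and its square, respectively, having finite rank. Applications to finite groups and matrix spaces are given.

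## 1. Introduction

Convex sets and functions in optimization are often invariant under a group of orthogonal transformations. It is then convenient to study them through one fixed function that records the orbit of a point. The model case is the theorem of Davis [6], by which the unitarily invariant convex functions of a Hermitian matrix are the symmetric convex functions of its eigenvalues. Lewis [15] extended this to "normal decomposition systems", and Pennanen [20] showed that the convexity of such functions is an instance of a general composition rule for $K$-convex functions.

We ask how far this method reaches. For which groups is there a single invariant $K$-convex function from which the composition rule produces *all* invariant convex functions, or *all* invariant closed convex sets? Hilbert's theorem gives finitely many generators for the invariant polynomials of every compact group. Its convex counterpart turns out to hold only for special groups, and the answers for functions and for sets are different.

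Let $X$ and $U$ be finite-dimensional, and let $K\subset U$ be a convex cone. With the sign convention of [20], a function $f:X\to U$ is *$K$-convex* if
$$f(\alpha x_1+(1-\alpha)x_2)-\alpha f(x_1)-(1-\alpha)f(x_2)\in K\qquad\forall x_1,x_2\in X,\ \alpha\in[0,1].$$
The scalarizations $\langle u^*,f\rangle$ are then convex for all $u^*$ in the polar cone $K^*$. By [20, Lemma 7.1 and Corollary 7.2(iv)], $g\circ f$ is convex for every convex $g:U\to\mathbb R\cup\{+\infty\}$ such that
$$u_2\in\operatorname{rge}f,\quad u_2-u_1\in K\quad\Longrightarrow\quad g(u_2)\le g(u_1),\tag{$\mathcal C$}$$
and $f^{-1}(D)$ is convex for every convex $D\subset U$ such that
$$(D+K)\cap\operatorname{rge}f\subset D.\tag{$\mathcal C'$}$$
We will say that $f$ *generates* the functions $g\circ f$ and the sets $f^{-1}(D)$ so obtained. For example, if $K=\mathbb R^m_-$, then $f$ generates every nondecreasing convex function of its components.

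Now let $G$ be a compact group of orthogonal transformations of $X$. By an *inner function* we mean a $G$-invariant function defined on all of $X$ that is $K$-convex for some convex cone $K$ in some finite-dimensional space $U$. The cone need not be closed or pointed, and no continuity or homogeneity is assumed. Our results are expressed through the kernel
$$\sigma(x,y)=\max_{A\in G}\langle Ax,y\rangle .$$
A *normal decomposition* is an invariant function $\gamma:X\to X$ with $\gamma(x)\in Gx$ and $\sigma(x,y)=\langle\gamma(x),\gamma(y)\rangle$. This is a restatement of the definition in [15].

The main result, Theorem 5.4, says that some inner function generates all invariant closed convex sets if and only if $\sigma^2$ has finite rank, and that this happens in exactly three situations:

- $G$ has a normal decomposition;
- $G$ has the orbits of the unit scalars acting on $\mathbb R^n$, $\mathbb C^n$ or $\mathbb H^n$;
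- the orbit space of the unit sphere is a chamber of a reflection group in a sphere of radius $1/2$ and dimension at least two.

For convex functions only the first situation remains, and it is equivalent to $\sigma$ having finite rank (Theorem 6.1).

As an example, let the unitary group act on complex $m\times n$ matrices $C$ from the left, where $m\ge2$. For $n=2$, the function $(C^*C,\sqrt{2\det C^*C})$ generates all invariant closed convex sets, but no inner function generates all invariant convex functions. For $n\ge3$, no inner function generates even all invariant convex bodies.

Normal decompositions are known to correspond to polar representations whose Weyl group is a reflection group; see Steerneman [22] for finite groups, and Larotonda and Tam [14]. The earlier result closest to ours is that of Gichev [8], who characterized these representations by the property that convex hulls of orbits form a semigroup under Minkowski addition. That property implies that $\sigma$ has finite rank, so Theorem 6.1 starts from a weaker hypothesis. Theorem 5.4 goes beyond polar representations. For arbitrary groups, Mendes [17] described invariant convex sets by a metric condition in the orbit space. The functions $\sigma(\cdot,y)$ occur as the "elementary convex graph invariants" of [4] and as the "max filters" of [3, 18]. Compositions with a given $K$-convex function have been studied further in [2, 9].

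The next section collects notation and proves that finite rank is sufficient. In Section 3, we show that the level sets of $\sigma(\cdot,y)$ must be level sets of scalarizations. Section 4 turns this into a condition on the curvature of the orbit space. The difficulty there is that the obstruction involves derivatives of all orders, while the scalarizations are merely convex. The two classifications are proved in Sections 5 and 6, and Section 7 gives applications.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a Euclidean space and $G$ is a closed subgroup of its orthogonal group, with Lie algebra $\mathfrak g$. The kernel $\sigma$ is symmetric, and it is invariant and sublinear in each variable. We write $\sigma_y=\sigma(\cdot,y)$. Since
$$\operatorname{dist}(x,Gy)^2=|x|^2+|y|^2-2\sigma(x,y),$$
the points of $Gy$ nearest to $x$ are the maximizers of $\langle x,\cdot\rangle$ on $Gy$. They are subgradients of $\sigma_y$ at $x$. If $G$ fixes no nonzero vector, then averaging over $G$ gives $\sigma\ge0$. The *rank* of a kernel $k$ is the dimension of the span of the functions $k(\cdot,y)$.

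The orbit space of the unit sphere will be denoted by $\Sigma$. Its metric is given by $\cos d(Gx,Gy)=\sigma(x,y)$. A point $x\neq 0$ is *principal* if its stabilizer $G_x$ fixes the normal space $\nu_x=(\mathfrak gx)^\perp$ pointwise. The principal points are open and dense [1]. Those of unit length project, by a Riemannian submersion, onto a dense Riemannian manifold $\Sigma_0\subset\Sigma$, which is connected if $\dim X\ge2$. The group is *polar* [5] if $\mathfrak gy\subset\mathfrak gx$ for every principal $x$ and every $y\in\nu_x$.

We will use the following known facts. The trivial group counts as a reflection group.

**Lemma 2.1.**

(i) (See [18, Section 2].) *A closed chamber $N$ of a finite reflection group $W$ meets each orbit once, and $\langle wy,z\rangle\le\langle y,z\rangle$ for all $y,z\in N$ and $w\in W$.*

(ii) ([12]) *A simply connected symmetric space of dimension at least two whose sectional curvature is positive with maximum 4 is either a sphere of radius $1/2$, or one of $\mathbb CP^k$, $\mathbb HP^k$ ($k\ge2$), $\mathbb OP^2$. Its diameter and injectivity radius are $\pi/2$. In the projective spaces, for every unit tangent vector $v$, the operator $R(\cdot,v)v$ on $v^\perp$ has exactly the eigenvalues 1 and 4.*

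(iii) ([16, Theorem 1.1]) *If the sectional curvature of $\Sigma_0$ is bounded, then $\Sigma$ is a Riemannian orbifold.*

(iv) ([23, Section 13.3]) *A compact connected Riemannian orbifold whose charts are locally isometric to a compact simply connected symmetric space $M$ is isometric to $M/\Gamma$ for a finite group $\Gamma$ of isometries.*

(v) ([11, 24]) *A Riemannian submersion of a round sphere, with connected fibers and with fibers and base of positive dimension, is congruent to a Hopf fibration.*

An invariant kernel $k$ of finite rank can be written as
$$k(x,y)=\langle e(y),f(x)\rangle,\tag{2.1}$$
with $e,f:X\to U$, where $f$ is invariant and $\dim U$ is the rank. It suffices to take for the components of $f$ a basis chosen among the functions $k(\cdot,y)$.

**Lemma 2.2.** *Let $k=\sigma$, or let $\sigma\ge0$ and $k=\sigma^2$. Assume (2.1) with $f$ invariant, and let $K=(\operatorname{rge}e)^*$. Then $f$ is $K$-convex and generates every invariant closed convex set. If $k=\sigma$, it also generates every invariant closed proper convex function.*

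**Proof.** The functions $k(\cdot,y)$ are convex, so $f$ is $K$-convex. If $C\neq\emptyset$ is invariant, closed and convex, then $\sup_C\sigma_y$ is its support function. Hence $C=f^{-1}(D)$ for
$$D=\{u\mid\langle e(y),u\rangle\le\sup\nolimits_{x\in C}k(x,y)\ \ \forall y\},$$
and $D+K\subset D$. If $k=\sigma$ and $\varphi$ is invariant, closed, proper and convex, then $\varphi^*$ is invariant. Thus $\varphi=g\circ f$ for $g(u)=\sup_y\{\langle e(y),u\rangle-\varphi^*(y)\}$, and $g$ is nonincreasing in the directions of $K$. □

## 3. Level sets of scalarizations

From here up to Theorem 5.4 we assume the following, where a *convex body* is a compact convex set with nonempty interior:
$$\text{some inner function generates every invariant convex body.}\tag{$\mathcal U$}$$
Let $B$ be the open unit ball of $X$. The next lemma contains everything that will be used of $(\mathcal U)$.

**Lemma 3.1.** *There are convex functions $F_y:B\to\mathbb R$ and numbers $\mu_y\ge1$, defined for $|y|>1$, such that*

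(i) *$F_y(0)=0$, $\;F_y\le1$ where $\sigma_y\le1$, and $F_y\ge1+\mu_y(\sigma_y-1)$ on $B$. In particular, $F_y=1$ where $\sigma_y=1$.*

(ii) *The $F_y$ span a finite-dimensional space $\mathcal V$, and $F_y$ stays bounded in $\mathcal V$ when $y$ stays bounded.*

**Proof.** Let $f$ be as in $(\mathcal U)$. We may assume $f(0)=0$. The subspaces $\operatorname{span}f(rB)$ decrease as $r\downarrow0$, so they are eventually constant. After a dilation of $X$ we may assume that they all equal $U_0$ for $r\le1$. Consequently,
$$u^*\in U_0\ \text{ and }\ \langle u^*,f\rangle=0\text{ near the origin}\quad\Longrightarrow\quad u^*=0.\tag{3.1}$$
On $B$, the function $f$ is convex with respect to $K_0=K\cap U_0$.

Fix $y$ with $|y|>1$. The convex body $C=\{x\in\operatorname{cl}B\mid\sigma_y(x)\le1\}$ equals $f^{-1}(D)$ for a convex $D$ satisfying $(\mathcal C')$. The convex set $D_0=\operatorname{co}f(C\cap B)+K_0\subset U_0$ is contained in $D+K$, so $f(x)\notin D_0$ for $x\in B\setminus C$.

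Since $\sigma_y$ is homogeneous and almost everywhere differentiable, there is an $\bar x\in B$ with $\sigma_y(\bar x)=1$ at which $\sigma_y$ has a gradient $\bar y\in Gy$. For large $j$, the point $x_j=(1+1/j)\bar x$ lies in $B\setminus C$. There are therefore unit vectors $u_j^*\in U_0$ with
$$\langle u_j^*,u\rangle\le\langle u_j^*,f(x_j)\rangle\qquad\forall u\in D_0.$$
They belong to $K_0^*$, so the functions $\langle u_j^*,f\rangle$ are convex on $B$. Along a subsequence they converge to a convex $F=\langle u^*,f\rangle$ with $|u^*|=1$, locally uniformly by [21, Theorem 10.8]. Thus $F\le F(\bar x)$ on $C\cap B$.

If $F(\bar x)\le0=F(0)$, then $F$ has a local maximum at the origin and so vanishes near it, contrary to (3.1). We may therefore rescale $F$ so that $F(\bar x)=1$, and we call the result $F_y$.

A subgradient of $F_y$ at $\bar x$ is normal to $C$, so it has the form $\mu_y\bar y$ with $\mu_y\ge 0$. This gives $F_y(x)\ge1+\mu_y(\langle\bar y,x\rangle-1)$. Taking $x=0$ gives $\mu_y\ge1$, and maximizing over the orbit of $x$ gives (i).

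The span $\mathcal V$ has dimension at most $\dim U_0$. If $|y|\le r$, then $F_y\le1$ on $r^{-1}B$, and there also $F_y(x)\ge-F_y(-x)\ge-1$. By (3.1), the supremum of $|F|$ over $r^{-1}B$ is a norm on $\mathcal V$. □

Let $\Omega$ be the set of those $x$ for which every orbit $Gy$ with $\sigma(x,y)>0$ has only one point nearest to $x$. It is invariant and closed under positive scaling.

**Corollary 3.2.** *The set $\Omega$ is dense in $X$.*

**Proof.** The space $\mathcal V$ is spanned by finitely many convex functions. Hence at almost every $x\in B$ all of its members are differentiable. Take such an $x$, and let $\sigma(x,y)>0$. We may rescale $y$ so that $\sigma(x,y)=1$, and then $|y|>1$. If $\bar y\in Gy$ is nearest to $x$, then Lemma 3.1(i) shows that $\mu_y\bar y\in\partial F_y(x)$. Thus $\bar y$ is unique. □

## 4. Curvature of the orbit space

Fix a principal point $x$, scaled so that $|x|=1/2$, and a two-dimensional subspace $P\subset\nu_x$ containing $x$. Let $J$ be a rotation of $P$ by a right angle. Let $\mathfrak m$ be a complement in $\mathfrak g$ of the Lie algebra of $G_x$, with a basis $Z_1,\dots,Z_d$. Since $G_x$ fixes $P$, we have $\mathfrak gp=\mathfrak mp$ for $p\in P$.

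The elements of $\mathfrak g$ are skew and $P\perp\mathfrak gx$, so $\langle Zp,q\rangle=0$ for all $Z\in\mathfrak g$ and $p,q\in P$. Applying this to commutators, we see that the matrix
$$Q(p,q)=\big[\langle Z_ip,Z_jq\rangle\big]_{i,j=1}^d\qquad(p,q\in P)$$
is symmetric and equal to $Q(q,p)$. The matrix $Q(x,x)$ is positive definite. Define the rational function
$$\psi(p,q)=\operatorname{tr}\big(Q(p,q)^{-1}Q(p,p)\big).$$

**Lemma 4.1.** *For $p\in P$ near $x$, $q\in P$ near $4x$, and $\eta\in P^\perp$,*
$$\sigma(p,q+\varepsilon\eta)=\langle p,q\rangle+\tfrac12\varepsilon^2\psi_\eta(p,q)+O(|\varepsilon|^3),$$
*where the sum of $\psi_\eta$ over an orthonormal basis of $P^\perp$ is $\psi$.*

**Proof.** For $p\in P$ and $y\in X$, the function $A\mapsto\langle Ap,y\rangle$ is defined on the compact manifold $G/G_x$. In the coordinates $t\mapsto\exp(\sum t_iZ_i)G_x$ it equals
$$\langle p,y\rangle+\sum_it_i\langle Z_ip,y\rangle-\tfrac12\sum_{i,j}t_it_j\langle Z_ip,Z_jy\rangle+O(|t|^3).$$
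At $(p,y)=(x,4x)$ its only maximizer is $t=0$, and this maximum is nondegenerate. For nearby $(p,y)$, the maximizer is therefore the only critical point near $0$, and it depends smoothly on $(p,y)$.

For $y=q\in P$ the maximizer is $t=0$. For $y=q+\varepsilon\eta$ it is $\varepsilon Q(p,q)^{-1}w+O(\varepsilon^2)$, where $w_i=\langle Z_ip,\eta\rangle$. This gives the expansion with $\psi_\eta=w^TQ(p,q)^{-1}w$. Since $Z_ip\in P^\perp$, the matrices $ww^T$ sum to $Q(p,p)$. □

Choose open discs $O\subset P\cap B$ around $x$ and $O'\subset P$ around $4x$. We take them so small that $Q$ is positive definite and Lemma 4.1 holds on $O\times O'$, and that for every $q\in O'$ the open segment
$$\ell_q=\{p\in O\mid\langle p,q\rangle=1\}$$
is nonempty. For a function $\chi$ on $O\times O'$ and a space $\mathcal A$ of functions on $O$, let
$$E(\chi,\mathcal A)=\{q\in O'\mid\chi(\cdot,q)\text{ agrees on }\ell_q\text{ with a member of }\mathcal A\}.$$

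**Lemma 4.2.** *If $\mathcal A$ is spanned by the constants and the restrictions of $\mathcal V$ to $O$, then $E(\psi,\mathcal A)$ is dense in $O'$.*

**Proof.** In this proof all functions of $\mathcal V$ are restricted to $P\cap B$. They are simultaneously differentiable on a dense subset of $O$, so for a dense set of $q$ the segment $\ell_q$ contains such a point $p_1$. Fix such a $q$ and an $\eta\in P^\perp$.

By Lemma 3.1(ii), there are $\varepsilon_j\downarrow0$ such that $F_j=F_{q+\varepsilon_j\eta}$ converges in $\mathcal V$ to a convex function $F$ with $F(0)=0$. For $p\in\ell_q$ let $\tau_j=\sigma(p,q+\varepsilon_j\eta)$. Then $\tau_j\to1$ and $F_j(p/\tau_j)=1$. Hence $F=1$ on $\ell_q$.

A subgradient of $F$ at a point of $\ell_q$ is orthogonal to $\ell_q$, and is therefore also a subgradient at $p_1$. It follows that $F$ has the *same* gradient $\mu q$ at every point of $\ell_q$. Since $F(0)=0$, we have $\mu\ge1$.

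By [21, Theorem 24.5], the subgradients of $F_j$ at $p$ and at $p/\tau_j$ converge to $\mu q$. Thus
$$F_j(p)-1=F_j(p)-F_j(p/\tau_j)=(1-1/\tau_j)(\mu+o(1)).$$
By Lemma 4.1, the functions $2(F_j-1)/(\mu\varepsilon_j^2)$ converge pointwise on $\ell_q$ to $\psi_\eta(\cdot,q)$. The restrictions of $\mathcal A$ to $\ell_q$ form a finite-dimensional space, which is closed under pointwise limits. It remains to sum over $\eta$. □

We now differentiate by turning the segment $\ell_q$ about each of its points. For a smooth $\chi$, define
$$\chi^{(k)}(p,q)=\frac{d^k}{d\varepsilon^k}\Big|_{\varepsilon=0}\chi(p,q+\varepsilon Jp),$$
so that $(\chi^{(k)})^{(1)}=\chi^{(k+1)}$. The point of the following lemma is that its conclusion involves no derivatives of the members of $\mathcal A$, so it can be applied any number of times.

**Lemma 4.3.** *Let $\chi$ be smooth on $O\times O'$, and let $\mathcal A$ be a finite-dimensional space of locally Lipschitz functions on $O$. Let $\mathcal A'$ be spanned by the products of members of $\mathcal A$ with linear functions. If $E(\chi,\mathcal A)$ is dense, then it contains a dense open set, and $E(\chi^{(1)},\mathcal A')$ is dense.*

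**Proof.** In any nonempty open subset of $O'$, choose $q_1$ at which $r=\dim(\mathcal A|_{\ell_{q_1}})$ is maximal over that subset. Choose $a_1,\dots,a_r\in\mathcal A$ and $p_1,\dots,p_r\in\ell_{q_1}$ such that $[a_i(p_j)]$ is invertible.

For $q$ near $q_1$, the points $p_j(q)=p_j/\langle p_j,q\rangle$ lie on $\ell_q$, and $[a_i(p_j(q))]$ remains invertible. By the maximality of $r$, the $a_i$ form a basis of $\mathcal A|_{\ell_q}$. Define $b_i(q)$ by requiring
$$\chi(p,q)=\sum_{i=1}^rb_i(q)a_i(p)\tag{4.1}$$
at the $r$ points $p=p_j(q)$. By Cramer's rule, the $b_i$ are locally Lipschitz.

If $q\in E(\chi,\mathcal A)$, then (4.1) holds for all $p\in\ell_q$. By density and continuity, it holds for all $q$ near $q_1$ and all $p\in\ell_q$. This proves the first claim.

At almost every $q$ near $q_1$, all the $b_i$ are differentiable. A point $p\in\ell_q$ also lies on $\ell_{q+\varepsilon Jp}$ for small $\varepsilon$, so at such $q$ formula (4.1) gives
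$$\chi^{(1)}(p,q)=\sum_i\langle\nabla b_i(q),Jp\rangle\,a_i(p)\qquad\forall p\in\ell_q.\qquad\square$$

In what follows, $\mathfrak nP$ denotes the span of the vectors $Zp$ with $Z\in\mathfrak n$ and $p\in P$.

**Proposition 4.4.** *There is a decomposition $\mathfrak m=\mathfrak m_1\oplus\mathfrak m_0$ such that $\mathfrak m_1P=\mathfrak m_1x$ is orthogonal to $\mathfrak m_0P$, and*
$$\langle Zp,Z'q\rangle=\langle p,q\rangle\,\frac{\langle Zx,Z'x\rangle}{|x|^2}\qquad\forall Z,Z'\in\mathfrak m_0,\ \ p,q\in P.\tag{4.2}$$

**Proof.** Suppose that a nonzero $Z\in\mathfrak m$ annihilates a nonzero point of $P$. Then $Zq=l(q)w$ on $P$, where $w=Zx\ne0$ and $l$ is linear. The symmetry of $Q$ gives $\langle w,Z'q\rangle=l(q)\langle w,Z'x\rangle$. Hence $\mathfrak m'=\{Z'\in\mathfrak m\mid\langle w,Z'x\rangle=0\}$ is a complement of $Z$ with $\mathfrak m'P\perp w$.

Repeat this inside $\mathfrak m'$ as long as possible. Let $\mathfrak m_1$ be the span of the elements split off, and let $\mathfrak m_0$ be what remains. We must prove (4.2), and may assume $\mathfrak m_0\neq\{0\}$.

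In an adapted basis, $Q$ is block diagonal. Its $\mathfrak m_0$-block $Q_0$ is such that $Q_0(p,p)$ is positive definite for *every* $p\ne0$, and
$$\psi(p,q)=\sum_i\frac{l_i(p)}{l_i(q)}+\psi_0(p,q),\qquad\psi_0(p,q)=\operatorname{tr}\big(Q_0(p,q)^{-1}Q_0(p,p)\big).$$
The first sum is linear in $p$. After adding the linear functions to the space $\mathcal A$ of Lemma 4.2, the set $E(\psi_0,\mathcal A)$ is therefore dense.

Apply Lemma 4.3 repeatedly, and use Baire's theorem. We find a dense set of $q\in O'$ for which all the functions $\psi_0^{(k)}(\cdot,q)$, $k\ge0$, restricted to $\ell_q$, lie in the $\mathbb R[s]$-module generated by $\mathcal A|_{\ell_q}$. Here $s$ is the coordinate on the line
$$L_q=\{p\in P\mid\langle p,q\rangle=1\}=\{(q+sJq)/|q|^2\mid s\in\mathbb R\}.$$
Fix such a $q$. The module is finitely generated, hence Noetherian. So all the $\psi_0^{(k)}(\cdot,q)$ are combinations of finitely many of them, with polynomial coefficients. They are rational functions of $s$, so these identities extend from $\ell_q$ to $L_q$. Consequently, *the orders of their poles on $L_q$ are bounded independently of $k$.*

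Suppose that $\det Q_0(p_0,q)=0$ for some $p_0\in L_q$. For $p\in L_q$, write $q=\alpha(p)p+\beta(p)Jp$, where $\alpha(p)=|p|^{-2}>0$. Let $\kappa_j(p)$ be the ordered eigenvalues of $Q_0(p,Jp)$ relative to $Q_0(p,p)$. They are real and locally Lipschitz in $p$. Away from the finitely many zeros of $\det Q_0(\cdot,q)$ on $L_q$, we have
$$\psi_0(p,q+\varepsilon Jp)=\sum_j\frac1{\alpha+(\beta+\varepsilon)\kappa_j},\qquad\psi_0^{(k)}(p,q)=(-1)^kk!\sum_j\frac{\kappa_j^k}{(\alpha+\beta\kappa_j)^{k+1}}.$$
At least one $\alpha+\beta\kappa_j$ vanishes at $p_0$. For each such $j$, $\kappa_j(p_0)$ has the same nonzero value $-\alpha(p_0)/\beta(p_0)$, and $|\alpha+\beta\kappa_j|=O(|p-p_0|)$. If $k$ is odd, the corresponding terms have a common sign near $p_0$, while the other terms are bounded. So $\psi_0^{(k)}(\cdot,q)$ has a pole of order at least $k+1$ at $p_0$ for every odd $k$, a contradiction.

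Thus $Q_0(q,q)+sQ_0(Jq,q)$ is invertible for all real $s$. Since both matrices are symmetric and the first is positive definite, this forces $Q_0(Jq,q)=0$. The identity is polynomial in $q$ and holds on a dense subset of $O'$, so it holds on $P$. A symmetric bilinear form on a plane that vanishes on all orthogonal pairs is a multiple of the inner product. Applied to each entry of $Q_0$, this gives (4.2). □

Geometrically, the zeros of $\det Q(\cdot,q)$ are focal points of the orbit $Gq$. The proof shows that they come from singular orbits unless they are orthogonal to $q$. It is thus related to the theorem of Di Scala and Olmos [7] that variationally complete representations are polar. The orthogonal focal points are what allows nonpolar examples here.

**Corollary 4.5.** *Either $G$ is polar, or $\Sigma_0$ is locally isometric to one of the spaces $M$ in Lemma 2.1(ii).*

**Proof.** If $\mathfrak m_0=\{0\}$ for all $x$ and $P$, then $\mathfrak gP\subset\mathfrak gx$ for all of them, and $G$ is polar. Assume that this is not the case.

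A unit speed geodesic of $\Sigma_0$ lifts locally to a great circle $c(t)$ in a plane $P$ as above, with $c(0)=x/|x|$. For small $t$, the vertical space at $c(t)$ is $\mathfrak m_1x\oplus\mathfrak m_0c(t)$. By Proposition 4.4, the horizontal vectors orthogonal to $\dot c$ are the values of the fields
$$\xi(t)=e+Z\dot c(t),\qquad e\in(P+\mathfrak mP)^\perp,\quad Z\in\mathfrak m_0.$$
The derivative $\dot\xi=-Zc$ is vertical, so these fields project to parallel fields on $\Sigma_0$. By O'Neill's formula [19] and (4.2), the curvature of $\Sigma_0$ satisfies
$$\langle R(\xi,\dot c)\dot c,\xi\rangle=|\xi|^2+3|Zc|^2=|e|^2+4|Z\dot c|^2.$$
Hence the sectional curvatures lie in $[1,4]$, and the value 4 is attained.

Moreover, the Jacobi equation has constant coefficients in a parallel orthonormal frame. A Jacobi field with $Y(0)=0$ therefore has $|Y(-t)|=|Y(t)|$, which means that the geodesic symmetries are local isometries. So the connected manifold $\Sigma_0$ is locally symmetric, and Lemma 2.1(ii) applies. □

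## 5. Invariant convex sets

We now combine the local information of Corollary 4.5 with the global information of Corollary 3.2. The link is a variant of the classical argument with Dirichlet domains.

**Lemma 5.1.** *Let $W$ be a finite orthogonal group on a Euclidean space $V$, and let $z\neq0$ not be an eigenvector of any $w\in W\setminus\{\pm I\}$.*

(i) *If every orbit has only one point nearest to $z$, then $W$ is a reflection group.*

(ii) *If this holds for the orbits $Wy$ with $\max_w\langle wy,z\rangle>0$, then $W$ is a reflection group or $W=\{\pm I\}$.*

**Proof.** Let $N=\{y\mid\langle y,z\rangle\ge\langle wy,z\rangle\ \forall w\}$. The cones $wN$ are the Voronoi cells of $Wz$, and $W$ permutes them simply transitively. For each facet $\Phi$ of $N$ there is a $w\ne I$ such that $y$ and $wy$ are both nearest to $z$ in $Wy$, for all $y\in\Phi$.

If uniqueness holds on a relatively open part of $\Phi$, then $w$ fixes that part, so it is the reflection in $\Phi$. If this is true of all facets, then passing from cell to adjacent cell shows that these reflections generate $W$. This proves (i).

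In (ii), the remaining possibility is that $\langle\cdot,z\rangle\le0$ on some facet $\Phi$. Since $\Phi$ contains the fixed space of $W$, the vector $z$ is orthogonal to that space, so $\sum_wwz=0$. For $y\in\Phi$, the numbers $\langle y,wz\rangle$ are then nonpositive with sum zero. Hence $Wz\perp\Phi$, so that $Wz\subset\{\pm z\}$ and $W\subset\{\pm I\}$. □

**Proposition 5.2.** *If $(\mathcal U)$ holds and $G$ is polar, then $G$ has a normal decomposition or $G=\{\pm I\}$.*

**Proof.** We first recall the standard reduction to the Weyl group. Let $x$ be principal and $\nu=\nu_x$. Then $\mathfrak gy\subset\nu^\perp$ for all $y\in\nu$, with equality on a dense open set $\nu'\subset\nu$.

If $A$ maximizes $\langle Ay,z\rangle$, then $Ay\perp\mathfrak gz$. Taking $z=x$ shows that every orbit meets $\nu$. If $y,z\in\nu'$, then $Ay\in\nu$ and $A\nu^\perp=\mathfrak g(Ay)\subset\nu^\perp$, so $A\nu=\nu$.

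The compact group $W=\{A|_\nu\mid A\in G,\ A\nu=\nu\}$ is finite, because any $Z\in\mathfrak g$ with $Z\nu\subset\nu$ vanishes on $\nu$. By continuity,
$$\sigma(y,z)=\max_{w\in W}\langle wy,z\rangle\qquad\forall y,z\in\nu.\tag{5.1}$$
Thus the orbits of $G$ meet $\nu$ in the orbits of $W$, and distances between orbits are preserved. In particular, $\Omega\cap\nu$ is dense in $\nu$, and Lemma 5.1(ii) applies at a suitable point of it.

If $W$ is a reflection group, let $\gamma(y)$ be the point of $Gy$ in a fixed closed chamber. By (5.1) and Lemma 2.1(i), $\gamma$ is a normal decomposition.

Otherwise $W=\{\pm I\}$ and $\dim\nu\ge2$. For $z\in\nu'$ and $y\in\nu\cap z^\perp$, (5.1) gives $\sigma(\pm y,z)=0$, that is, $Gy\perp Gz$. Then $\mathfrak gy$ is both contained in and orthogonal to $\mathfrak gz=\nu^\perp$, so $\mathfrak gy=\{0\}$. As $z$ varies, such vectors $y$ span $\nu$. Hence $\nu^\perp=\mathfrak gx=\{0\}$ and $G=W$. □

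**Proposition 5.3.** *If $(\mathcal U)$ holds and $G$ is not polar, then either $G$ has the orbits of the unit scalars on $\mathbb C^n$ or $\mathbb H^n$, or $\Sigma$ is the quotient of a sphere of radius $1/2$ and dimension at least two by a finite reflection group.*

**Proof.** By Corollary 4.5 and Lemma 2.1(iii), $\Sigma$ is a Riemannian orbifold. Its charts are locally isometric to $M$ on a dense open set. They are therefore locally symmetric, and locally isometric to $M$ everywhere. By Lemma 2.1(iv), $\Sigma=M/\Gamma$ with $\Gamma$ finite.

Let $x\in\Omega$ be a unit vector. A shortest path in $\Sigma$ from $Gx$ to $Gy$ lifts to a shortest arc from $x$ to $Gy$, so it is unique if its length is less than $\pi/2$. Suppose that $z\in M$ lies over $Gx$ and has trivial stabilizer. Different geodesics from $z$ have different projections, and hence
$$\text{every $\Gamma$-orbit at distance less than $\pi/2$ from $z$ has only one point nearest to $z$.}\tag{5.2}$$
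Such points $z$ are dense in $M$ by Corollary 3.2.

If $M$ is a sphere, then only one point is at distance $\pi/2$ from $z$, so (5.2) extends to all orbits. By Lemma 5.1(i), $\Gamma$ is a reflection group.

Let $M$ be a projective space, and suppose that $\Gamma$ is nontrivial. Choose $w\in\Gamma\setminus\{1\}$ with $2r=d(z,wz)$ minimal, and let $m$ be the midpoint of a shortest geodesic from $z$ to $wz$. Any other point $w'z$ has $d(m,w'z)>r$. Indeed, $d(m,w'z)\ge r$, and equality would put $w'z$ at the end of the same geodesic.

Since $0<r\le\pi/4$, the points equidistant from $z$ and $wz$ form a smooth hypersurface near $m$. For $y$ on it and close to $m$, both $y$ and $w^{-1}y$ are nearest to $z$ in $\Gamma y$. By (5.2), $w$ fixes the hypersurface. Its differential at $m$ is thus the reflection along a unit vector $n$.

For every unit $v\perp n$, this reflection commutes with $R(\cdot,v)v$, so $n$ is an eigenvector of that operator. The curvature of the plane spanned by $v$ and $n$ is therefore 1 or 4, and by connectedness it does not depend on $v$. This is impossible, since $R(\cdot,n)n$ has both eigenvalues. Hence $\Sigma=M$.

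The space of directions of $\Sigma$ at $Gy$ is the quotient by $G_y$ of the unit sphere in $\nu_y\cap y^\perp$. Since $\Sigma$ is a Riemannian manifold, each direction has another at distance $\pi$, which forces every $G_y$-orbit in this sphere to be a single point. So all unit vectors are principal, and the projection onto $M$ is a Riemannian submersion. Its fibers are connected because $M$ is simply connected, and they have positive dimension because $G$ is not polar. The claim follows from Lemma 2.1(v). □

**Theorem 5.4.** *For a compact group $G$ of orthogonal transformations of $X$, the following are equivalent.*

(i) *Some inner function generates every invariant closed convex set.*

(ii) *Some inner function generates every invariant convex body.*

(iii) *The kernel $\sigma^2$ has finite rank.*

(iv) *One of the following holds:*

- (a) *$G$ has a normal decomposition;*
- (b) *up to a linear isometry, $X=\mathbb F^n$ with $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb H$, and $Gx=\{x\alpha\mid\alpha\in\mathbb F,\ |\alpha|=1\}$ for all $x$;*
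- (c) *$\Sigma$ is isometric to the quotient of a round sphere of radius $1/2$ and dimension $k\ge2$ by a finite reflection group.*

**Proof.** Clearly (i) implies (ii), and (ii) implies (iv) by Propositions 5.2 and 5.3.

Assume (iv). In case (a), $\sigma$ has finite rank, and hence so does $\sigma^2$. In case (b), $\sigma(x,y)^2=|x^*y|^2$ is a polynomial. In case (c), Lemma 2.1(i) identifies $\Sigma$ with a chamber in the sphere. This gives a function $\theta$ from $X\setminus\{0\}$ to the unit sphere of $\mathbb R^{k+1}$ such that the angle between $\theta(x)$ and $\theta(y)$ is twice the distance between the orbits of $x/|x|$ and $y/|y|$. Thus
$$\sigma(x,y)^2=\tfrac12|x|^2|y|^2\big(1+\langle\theta(x),\theta(y)\rangle\big).$$
So (iii) holds in all cases.

Assume (iii). If $G$ fixes no nonzero vector, then $\sigma\ge0$ and Lemma 2.2 gives (i). Otherwise let $X_0$ be the fixed space and $e\in X_0$ a unit vector. For $x,y\in X_0^\perp$,
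$$4\sigma(x,y)=\sigma(x+e,y+e)^2-\sigma(x+e,y-e)^2 .$$
Hence $\sigma$ has finite rank on $X_0^\perp$. On $X$, it is the sum of this kernel and the inner product of $X_0$, so Lemma 2.2 applies with $k=\sigma$. □

Note that $\sigma\ge0$ in cases (b) and (c), so only (a) can occur when $G$ fixes a nonzero vector. The connected groups for which $\Sigma$ is an orbifold of constant curvature 4 have been classified by Gorodski and Lytchak [10]. Their classification was not used above.

## 6. Invariant convex functions

Passing from sets to functions amounts to adding a fixed direction, and this removes the two additional families.

**Theorem 6.1.** *For a compact group $G$ of orthogonal transformations of $X$, the following are equivalent.*

(i) *Some inner function generates every invariant closed proper convex function.*

(ii) *Some inner function generates all the functions $\sigma_y$.*

(iii) *The kernel $\sigma$ has finite rank.*

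(iv) *$G$ has a normal decomposition $\gamma$.*

*In this case $\gamma$ is an affine function of any $f$ as in (ii), and the least possible dimension of $U$ is $\dim\operatorname{span}\operatorname{rge}\gamma$.*

**Proof.** It is clear that (i) implies (ii) and that (iv) implies (iii). By Lemma 2.2, (iii) implies (i).

Assume (ii). We may suppose that $f(0)=0$ and, after intersecting $K$ with the span of $\operatorname{rge}f$, that this span is $U$. Write $\sigma_y=g\circ f$, where $g$ satisfies $(\mathcal C)$. As in [20, Section 7], the convex function $g_K(u)=\inf_{v\in K}g(u-v)$ agrees with $g$ on $\operatorname{rge}f$ and is nonincreasing in the directions of $K$. Let $\bar x$ be a point at which $\sigma_y$ has a gradient $\bar y\in Gy$.

We claim that $f(\bar x)\in\operatorname{int}\operatorname{dom}g_K$. Otherwise some $u^*\ne0$ is bounded above on $\operatorname{dom}g_K\supset\operatorname{rge}f+K$. Then $u^*\in K^*$, so $\langle u^*,f\rangle$ is convex and bounded above on $X$. It is therefore identically zero, which is impossible.

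Thus $g_K$ is proper and has a subgradient $u^*$ at $f(\bar x)$ [21, Theorems 7.2 and 23.4], and $u^*\in K^*$ by monotonicity. The invariant convex function
$$F=\sigma_y(\bar x)+\langle u^*,f-f(\bar x)\rangle$$
satisfies $F\le\sigma_y$, with equality at $\bar x$. Its subgradient at $\bar x$ must then be $\bar y$, so $F\ge\langle\bar y,\cdot\rangle$, and by invariance $F\ge\sigma_y$. Evaluating at the origin, we get $\sigma_y=\langle u^*,f\rangle$. This proves (iii), and shows that the rank of $\sigma$ is at most $\dim U$.

Assume (iii), and let $G$ act on $X\times\mathbb R$, trivially on the second factor. The new kernel $\sigma(x,y)+st$ has finite rank, and there is a nonzero fixed vector. By Theorem 5.4, this action has a normal decomposition. Its restriction to $X\times\{0\}$ gives (iv).

Finally, the coordinates of $\gamma$ span the same space as the functions $\sigma_y=\langle\gamma(y),\gamma\rangle$. We have seen that these are affine functions of $f$, and Lemma 2.2 attains the stated dimension. □

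The implication from (iv) to (i) is essentially that of [15] and [20, Section 9]. To compare with Gichev [8], suppose that the convex hulls of orbits are closed under Minkowski addition. Then the functions $\sigma_y$ form a convex cone in the space of continuous functions on the unit sphere. This cone is a Lipschitz image of $X$, so it contains no simplex of dimension greater than $\dim X$, and (iii) holds.

## 7. Finite groups and matrix spaces

We will use the fact that $|\langle x,y\rangle|$ has infinite rank in dimension at least two. Indeed, the functions $|\langle\cdot,y\rangle|$ for pairwise nonparallel $y$ are nondifferentiable along different hyperplanes, so they are linearly independent.

**Corollary 7.1.** *Let $G$ be finite.*

(i) *Some inner function generates all invariant closed convex sets if and only if $G$ is a reflection group or $G=\{\pm I\}$.*

(ii) *Some inner function generates all real-valued invariant convex functions if and only if $G$ is a reflection group.*

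**Proof.** Necessity in (i) follows from Corollary 3.2 and Lemma 5.1(ii). Sufficiency in both parts follows from Lemmas 2.1(i) and 2.2. In (ii), Theorem 6.1 shows that $\sigma$ has finite rank, so (i) applies. The group $\{\pm I\}$ has $\sigma=|\langle x,y\rangle|$, which excludes it unless $\dim X=1$. □

For example, let the permutation matrices act by conjugation on the symmetric $n\times n$ matrices, where $n\ge3$. A nontrivial permutation acts nontrivially on both the diagonal and the off-diagonal part, so it is not a reflection. Hence no finite list of real-valued convex graph invariants [4] produces all the others by monotone convex composition.

**Proposition 7.2.** *Let $G$ be the unitary group acting from the left on complex $m\times n$ matrices, or the orthogonal group acting on real ones.*

(i) *Some inner function generates all real-valued invariant convex functions if and only if $n=1$.*

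(ii) *Some inner function generates all invariant closed convex sets if and only if $m=1$ or $n\le2$. For $n=2$ one may take*
$$f(C)=\big(C^*C,\ \sqrt{2\det C^*C}\,\big),\qquad K=(\operatorname{rge}f)^*.$$

**Proof.** Here $\sigma(C,E)$ is the sum of the singular values of $CE^*$. For $n=1$ it equals $|C||E|$. For $n\ge2$, its restriction to real matrices supported in the first row is $|\langle c,e\rangle|$. This proves (i).

The case $m=1$ of (ii) is Theorem 5.4(iv)(b). For $n=2$, the matrix $CE^*$ has at most two nonzero singular values, whose squares are the nonzero eigenvalues of $C^*CE^*E$. Hence
$$\sigma(C,E)^2=\operatorname{tr}(C^*CE^*E)+2\sqrt{\det C^*C\,\det E^*E}=\langle f(C),f(E)\rangle,$$
and Lemma 2.2 applies.

Let $m\ge2$ and $n\ge3$. Restrict $\sigma$ to real matrices supported in a fixed $2\times3$ block, with rows $c_1,c_2$ and $e_1,e_2$. By the Cauchy–Binet formula,
$$\sigma(C,E)^2=\operatorname{tr}(C^TCE^TE)+2\,|\langle c_1\times c_2,\,e_1\times e_2\rangle|.$$
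The first term has finite rank and the second does not. □

The identity for $n=2$ is Hübner's formula [13] for the Bures distance of $2\times2$ density matrices. When $m\ge2$, the determinant cannot be omitted from $f$. Indeed, the trace norm unit ball contains $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ but not $I/\sqrt2$, although $C^*C$ for the last matrix is the average of its values for the first two.

Our last result shows that the eigenvalue function has no counterpart for two matrices.

**Proposition 7.3.** *Let the unitary group act by simultaneous conjugation on pairs of $n\times n$ Hermitian matrices, where $n\ge2$. Then no inner function generates all invariant convex bodies, and none generates all real-valued invariant convex functions.*

**Proof.** By Theorem 6.1 and Lemma 2.2, it suffices to prove the first claim. The pair $(I,0)$ is fixed, so $\sigma$ takes negative values. By Proposition 5.3, $(\mathcal U)$ would force the action to be polar.

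A pair $(H_1',H_2')$ is normal to the orbit at $(H_1,H_2)$ exactly when $[H_1,H_1']+[H_2,H_2']=0$. Choose a principal $x=(H_1,H_2)$ with $[H_1,H_2]\ne0$. Then $y=(H_1,0)$ and $z=(H_2,H_1)$ both lie in $\nu_x$, but $z$ is not orthogonal to $\mathfrak gy$. Thus $\mathfrak gy\not\subset\mathfrak gx$, and the action is not polar. □

All of the necessity arguments use the fact that the scalarizations of a single-valued function span a finite-dimensional space. They do not cover general set-valued graph-convex mappings in place of $f$, and we leave that case open.
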